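# An Efficient Membership-Query Algorithm for Fourier Analysis of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a membership-query algorithm that, for any fixed $k$, any finite abelian group $G$ and any $f:G\to[-1,1]$, finds a circuit $h$ such that $f-h$ has Gowers $U^k$ norm at most $\epsilon$. It runs in time polynomial in $\log|G|$ and $1/\epsilon$. The case $k=2$ follows from the Goldreich–Levin algorithm and its extensions. As a consequence, a Boolean function $f$ is learnable with respect to the uniform distribution in time polynomial in the inverse $k$-party discrepancy of $f(x_1+\cdots+x_k)$. For two parties on the Boolean cube, this is Jackson's theorem on learning DNF and thresholds of parities. We also give versions for adversarial and persistent noise. The proof uses no inverse theorem. It rests on a new polynomial-time algorithm for learning functions that have short multiparty protocols, with any fixed number of players.

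## 1 Introduction

Two games are played with one function $f:G\to\{-1,+1\}$ on a finite abelian group, say $G=\mathbf Z_2^n$. In the first game, $k$ players who know $f$ sit around a table. Each has an element of $G$ on his forehead and sees every element but his own. After exchanging $O(\log n)$ bits, they guess $f(x_1+\cdots+x_k)$. They win if, on every input, their guess beats a coin toss by an inverse polynomial in $n$. In the second game, a learner who does not know $f$ may request its value at any point (a *membership query*). She wins if, after polynomial time, she holds a circuit that agrees with $f$ on 99% of $G$.

Can the learner win whenever the players can?

Two players on the cube win exactly when $f$ is a majority vote of polynomially many parities. This is the class TOP, which contains polynomial-size DNF, and Jackson's Harmonic Sieve [20] learns it. The Sieve finds its parities with the algorithm of Goldreich and Levin [13, 25]. It therefore fails on functions with no large Fourier coefficient. Jackson points to two such functions, due to Bruck [5] and to Bruck and Smolensky [6]. Both are quadratic polynomials modulo 2, so both are easy for *three* players.

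The structure that $k$ players can exploit is measured by the Gowers norm $U^k$ [14]. To extend the Sieve, one needs a Goldreich–Levin algorithm for this norm. Tulsiani and Wolf [28] gave one for $U^3$ on $\mathbf Z_2^n$, later improved in [3, 4], and Kim, Li and Tidor [24] treated $U^4$ on $\mathbf Z_p^n$. These algorithms rest on inverse theorems, which describe the functions of large norm algebraically. Polynomial bounds are known for $U^3$ on $\mathbf Z_2^n$ [15]. For general $k$, the bounds we know of are quasi-polynomial over the integers [26] and much weaker over finite fields [16].

We obtain polynomial time for every fixed order and every finite abelian group.

* From queries to an arbitrary $f:G\to[-1,1]$, we construct a circuit $h$ with $\|f-h\|_{U^k}\le\epsilon$ in time polynomial in $\log|G|$ and $1/\epsilon$ (Theorem 8).
* The learner wins whenever the players do (Theorem 10).

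To our knowledge, even the existence of circuits this small is new for general $k$ and $G$.

The algorithm starts from the *dual function* of $f$, which correlates with $f$ whenever $\|f\|_{U^k}$ is large. Its value at a given point is easy to estimate, but only with queries that depend on that point, so it cannot serve as a hypothesis. However, the dual function has a short $k$-party protocol under every partition of its input bits, even if $f$ has no short description. We show that all such functions can be learned.

This takes two tools. The first is a boosting procedure that glues $k$ approximators into one, consulting the $j$th only on inputs whose $j$th block comes from a short list. The second is a recursion that applies gluing to logarithmic depth while keeping every query a splice of a bounded number of sample strings.

Our hypotheses are general circuits. Unlike the quadratic and cubic algorithms above, we do not find a correlated polynomial, and we do not prove an algebraic inverse theorem with polynomial bounds. The degree of our running time also grows quickly with $k$.

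Section 2 gives definitions, and Section 3 develops the two tools. Section 4 proves the main result. Section 5 applies it to learning, and Section 6 treats noise. Section 7 lists open questions.

## 2 Definitions and notation

### 2.1 Functions and function classes

Throughout, $k\ge2$ is a constant on which the degrees of polynomials may depend. Boolean functions take values $\pm1$, and $\mathrm{sign}(0)=+1$. We write $[n]=\{1,\dots,n\}$, $\langle f,g\rangle=\mathbf E[fg]$ and $\|f\|_p=(\mathbf E|f|^p)^{1/p}$.

Let $X=X_1\times\cdots\times X_n$ be a product of finite alphabets with a product distribution. Suppose that $[n]$ is partitioned into *blocks* $B_1,\dots,B_k$. A *$j$-cylinder product* is a function $c_1c_2\cdots c_j$, where $c_i:X\to[-1,1]$ does not depend on block $B_i$. The only $0$-cylinder product is the constant 1.

The *weight* of $F:X\to\mathbf R$ is the least value of $\sum_i|\lambda_i|$ over all expressions $F=\sum_i\lambda_iC_i$ in which the $C_i$ are $k$-cylinder products.

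A function $f$ is *$\Lambda$-splittable* if, for every partition of $[n]$ into $k$ nonempty intervals, some $F$ of weight at most $\Lambda$ satisfies $|F-f|\le\theta$ everywhere. We use this definition in two cases:

* In the *real case*, $f$ takes values in $[-1,1]$ and $\theta=0$.
* In the *Boolean case*, $f$ is Boolean and $\theta=1/2$.

A group is given as $G=\mathbf Z_{N_1}\times\cdots\times\mathbf Z_{N_d}$, with each $N_i\ge2$ written in binary. It carries the uniform distribution. The *lift* of $f:G\to\mathbf R$ is
$$f^+(x_1,\dots,x_k)=f(x_1+\cdots+x_k),$$
a function on $G^k$ in which each argument is a block. The *order-$k$ norm* $\|f\|_{(k)}$ is the weight of $f^+$.

For Boolean $f$, the *order-$k$ size* $s_k(f)$ is the least weight of an $F$ such that $f^+F\ge1$ everywhere. By the minimax theorem,
$$1/s_k(f)=\min_D\max_C\ \mathbf E_D[f^+C],$$
where $D$ ranges over distributions on $G^k$ and $C$ over $k$-cylinder products. Up to a factor $2^k$, this is the $k$-party discrepancy of $f^+$ [2].

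The players of Section 1 win exactly when $s_k(f)$ is polynomial. In one direction, the indicator of each transcript is a cylinder product [2], so the expected output of a $c$-bit protocol has weight at most $2^c$. In the other, the players use public coins to sample a term of $F$, and player $i$ announces a random sign with mean $c_i$.

### 2.2 Learning models

The oracle $MEM(f)$ returns $f(x)$ on input $x$. Real values are rationals with polynomially many bits. Algorithms may draw uniform integers from any range, and they are told bounds on the relevant size parameters. A *circuit* is an ordinary Boolean circuit with no oracle gates, whose output may encode a rational number.

To *learn* a Boolean $f$ is to output, with probability at least $1-\delta$, a circuit that disagrees with $f$ with probability at most $\epsilon$. Accuracy and confidence parameters lie in $(0,1)$.

### 2.3 Uniformity norms

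For $x,z\in X$ and $S\subseteq[k]$, let $x[S\leftarrow z]$ be $x$ with the blocks indexed by $S$ copied from $z$. The following standard inequality comes from one application of Cauchy–Schwarz for each of the first $j$ blocks [2, 8, 29].

**Lemma 1 (Babai, Nisan and Szegedy)** *For $1\le j\le k$, every $g:X\to\mathbf R$ and every $j$-cylinder product $C$,*
$$|\langle g,C\rangle|^{2^j}\le\mathbf E_{x,z}\prod_{S\subseteq[j]}g(x[S\leftarrow z]).$$

The *Gowers norm* of $f:G\to\mathbf R$ is defined by
$$\|f\|_{U^k}^{2^k}=\mathbf E_{x,a_1,\dots,a_k}\prod_{S\subseteq[k]}f\Big(x+\sum_{i\in S}a_i\Big).$$
It is a norm [14], and $\|f\|_{U^2}$ is the $\ell_4$ norm of the Fourier transform of $f$.

**Corollary 2** *If $g:G\to\mathbf R$ and $F:G^k\to\mathbf R$ has weight $\Lambda$, then $|\langle g^+,F\rangle|\le\Lambda\|g\|_{U^k}$. In particular, $|\langle g,\phi\rangle|\le\|\phi\|_{(k)}\|g\|_{U^k}$ for all $\phi:G\to\mathbf R$.*

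**Proof:** Apply Lemma 1 to $g^+$ with $j=k$. The substitution $a_i=z_i-x_i$ turns its right side into $\|g\|_{U^k}^{2^k}$. For the last statement, use $\langle g,\phi\rangle=\langle g^+,\phi^+\rangle$. □

## 3 Two tools

In this section we show that splittable functions are learnable in polynomial time. No group structure is needed.

### 3.1 Gluing approximators

Fix a $\Lambda$-splittable $f$, with $\Lambda$ a positive integer, and a partition into $k$ intervals. Suppose that $h_1,\dots,h_k:X\to[-1,1]$ approximate $f$, but that we can afford to evaluate $h_j$ only when block $j$ comes from a short list. We want an approximator that can be evaluated everywhere.

The difficulty is that the $h_j$ err in different places. Since gluing will be iterated, their errors must grow by no more than a constant factor.

We therefore use the $h_j$ one at a time. Before stage $j$ we hold a list $W$ of Boolean functions that we can evaluate anywhere. We know that $f$ is approximated by some combination of functions $wC$, where $w\in W$ and $C$ is a $j$-cylinder product. Stage $j$ fits a new combination to $h_j$ by boosting. In each new term, the factor that ignores block $j$ can be evaluated anywhere, so it moves into $W$. After $k$ stages no other factors remain.

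Let $1/\gamma$ be a positive even integer, and assume that the values of the $h_j$ are multiples of $\gamma$. With $u=\max(|t|-\theta,0)$, define the loss
$$\ell(t)=\begin{cases}u^2/(2\gamma)&\text{if }u\le\gamma,\\ u-\gamma/2&\text{otherwise.}\end{cases}$$
This function is convex and 1-Lipschitz, and its derivative is $(1/\gamma)$-Lipschitz. It vanishes on $[-\theta,\theta]$ and satisfies $\ell(t)\ge|t|-\theta-\gamma/2$. Put
$$L(F)=\mathbf E\,\ell(F-f),\qquad L_j(F)=\mathbf E\,\ell(F-h_j).$$

The algorithm is shown in Figure 1. Each stage is a stochastic Frank–Wolfe iteration [11]. Its weak hypotheses are products over the corners of a box, as in Karchmer's weak learner [23].

---

**Invocation:** $h\leftarrow\mathtt{GLUE}(h_1,\dots,h_k,\Lambda,\gamma)$

1. $W\leftarrow$ the list containing only the constant 1; $\ \Lambda'\leftarrow\Lambda$
2. **for** $j\leftarrow k,k-1,\dots,1$ **do**
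3. $\quad M\leftarrow|W|\,(\Lambda')^{2^j}\gamma^{1-2^j}$; $\ T\leftarrow16M^4/\gamma^4$; $\ F_0\equiv0$
4. $\quad$**for** $t\leftarrow1,\dots,T$ **do**
5. $\qquad g_t\equiv-\ell'(F_{t-1}-h_j)$
6. $\qquad$draw a uniform entry $w_t$ of $W$ and a *sample* $z_t$ from $X$
7. $\qquad$draw a uniform $u_{t,S}\in[-1,1]$ for each nonempty $S\subseteq[j]$
8. $\qquad q_{t,S}(x)\equiv w_t(y)\,\mathrm{sign}(g_t(y)-u_{t,S})$, where $y=x[S\leftarrow z_t]$
9. $\qquad v_t\equiv w_t\prod_{\emptyset\ne S\subseteq[j]}q_{t,S}$; $\ F_t\equiv(M/t)(v_1+\cdots+v_t)$
10. $\quad$**enddo**
11. $\quad F^{(j-1)}\equiv F_T$; $\ \Lambda'\leftarrow M$; $\ W\leftarrow\big(w_t\prod_{S\ni j}q_{t,S}\big)_{t=1}^T$
12. **enddo**
13. **return** $h\equiv\mathrm{round}(F^{(0)})$

Figure 1: The algorithm `GLUE`. All draws are independent, and $\equiv$ defines a function without evaluating it. In the real case, round returns the nearest multiple of $\gamma$ in $[-1,1]$. In the Boolean case it returns the sign.

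---

**Lemma 3** *Fix all choices made before stage $j$. Let $F^*=\sum_i\lambda_i\omega_iC_i$, where $\omega_i\in W$, each $C_i$ is a $j$-cylinder product, and $\sum_i|\lambda_i|\le\Lambda'$. Then*
$$\mathbf E\,L_j(F^{(j-1)})\le L_j(F^*)+2\gamma.$$

**Proof:** Fix also the choices made before round $t$. Write $g=g_t$ and $p=2^j$. For $w\in W$ let
$$\beta(w)=\mathbf E_{x,z}\prod_{S\subseteq[j]}(gw)(x[S\leftarrow z]),$$
which is nonnegative by Lemma 1. Let $\beta$ be its average over $W$.

For $a\in[-1,1]$, the mean of $\mathrm{sign}(a-u_{t,S})$ is $a$. The thresholds for different sets $S$ are independent, so
$$\mathbf E\langle g,v_t\rangle=\beta.\tag{1}$$
By Lemma 1, $|\langle g,\omega_iC_i\rangle|\le(|W|\beta)^{1/p}$. Every $a\ge0$ satisfies $a\le\gamma+a^p\gamma^{1-p}$. Therefore
$$\langle g,F^*\rangle\le\Lambda'(|W|\beta)^{1/p}\le\gamma+M\beta.\tag{2}$$
Convexity of $\ell$ gives
$$\langle g,F^*-F_{t-1}\rangle\ge L_j(F_{t-1})-L_j(F^*).\tag{3}$$
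The step $F_t-F_{t-1}=(Mv_t-F_{t-1})/t$ has magnitude at most $2M/t$ everywhere. Since $\ell'$ is $(1/\gamma)$-Lipschitz,
$$L_j(F_t)\le L_j(F_{t-1})-\frac1t\langle g,Mv_t-F_{t-1}\rangle+\frac{2M^2}{\gamma t^2}.\tag{4}$$

Let $\Delta_t=\mathbf E\,L_j(F_t)-L_j(F^*)$. Combining (1)–(4) and averaging over the earlier rounds yields
$$t\Delta_t\le(t-1)\Delta_{t-1}+\gamma+\frac{2M^2}{\gamma t}.$$
Sum over $t$ and use $\sum_{t\le T}1/t\le2\sqrt T$. This gives $\Delta_T\le\gamma+4M^2/(\gamma\sqrt T)=2\gamma$. □

For $x\in X$, let $\Gamma(x)$ be the set of strings in which each block is copied from $x$ or from one of the samples. Let $\Gamma_j(x)$ consist of those in which block $j$ is copied from a sample.

**Lemma 4** `GLUE` *draws $\mathrm{poly}(\Lambda/\gamma)$ samples, and its output satisfies*
$$\mathbf E\|h-f\|_1\le16\sum_{j=1}^k\|h_j-f\|_1+17k\gamma.$$
*Given the random choices, $h(x)$ can be computed in polynomial time from the values of $h_j$ on $\Gamma_j(x)$, for $j=1,\dots,k$.*

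**Proof:** Each of the $k$ stages increases the parameters polynomially, which bounds the number of samples.

For the error bound, let $F^{(k)}$ be the function supplied by splittability. Then $L(F^{(k)})=0$. We claim that $F^{(j)}$ can serve as $F^*$ in stage $j$. This is clear for $j=k$. At the end of stage $j$, each $v_t$ is an entry of the new list $W$ multiplied by
$$\prod_{\emptyset\ne S\subseteq[j-1]}q_{t,S}.$$
The factor $q_{t,S}$ ignores the blocks in $S$. Grouping factors by $\min S$ shows that this is a $(j-1)$-cylinder product. The coefficients of the $v_t$ in $F^{(j-1)}$ sum to $M$, the new value of $\Lambda'$. This proves the claim.

Let $\eta_j=\|h_j-f\|_1$. Since $\ell$ is 1-Lipschitz, $|L(F)-L_j(F)|\le\eta_j$ for every $F$, however large its weight. Lemma 3 now gives
$$\mathbf E\,L(F^{(j-1)})\le\mathbf E\,L(F^{(j)})+2\eta_j+2\gamma.$$
Hence $\mathbf E\,L(F^{(0)})\le2\sum_j\eta_j+2k\gamma$.

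In the real case, $|h-f|\le\ell(F^{(0)}-f)+\gamma$ pointwise. In the Boolean case, $h\ne f$ implies $|F^{(0)}-f|\ge1$, and so $\ell(F^{(0)}-f)\ge1/4$. In both cases $|h-f|\le8\ell(F^{(0)}-f)+\gamma$. The error bound follows.

For evaluation, note that $\Gamma(x)$ and $\Gamma_j(x)$ are closed under $y\mapsto y[S\leftarrow z_t]$. Suppose that $W$ has been tabulated on $\Gamma(x)$ at the start of stage $j$. By induction on $t$, we can tabulate $g_t$, $v_t$ and $F_t$ on $\Gamma_j(x)$, using $h_j$ only there. If $j\in S$ and $y\in\Gamma(x)$, then $y[S\leftarrow z_t]\in\Gamma_j(x)$. So we can also tabulate the new list $W$ on all of $\Gamma(x)$. Finally, $F^{(0)}$ is $M$ times the average of the last list. All tables have polynomial size.

The arithmetic is exact. Every value of $g_t$ is a multiple of $1/\max(1,t-1)$, so it suffices to draw the cell of that length in which $u_{t,S}$ lies. □

### 3.2 Splicing samples

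Gluing reduces the learning problem to $k$ problems, each with one block confined to a list. After $O(\log n)$ reductions almost no free positions remain. Unfortunately, each reduction introduces new samples. A query could then combine $\log n$ of them, and there would be quasi-polynomially many queries.

To prevent this, we also use gluing to simplify strings. When a string has too many pieces, we choose blocks that contain at least two pieces each. Whichever block is overwritten by a sample, the number of pieces falls.

**Theorem 5** *There are a constant $c=c(k)$ and an algorithm* `SPLICE` *with the following property. Let $f$ be $\Lambda$-splittable on a product of $n\ge2$ alphabets of size at most $b$. Given samples from the product distribution and an oracle for any $\tilde f:X\to[-1,1]$,* `SPLICE` *outputs a circuit $h:X\to[-1,1]$ such that*
$$\mathbf E\|h-f\|_1\le\epsilon+n^c\|\tilde f-f\|_1.$$
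*It runs in time $\mathrm{poly}(n,b,\Lambda,1/\epsilon)$.*

**Proof:** We first build a $k$-ary tree. Each node carries a partition $P$ of $[n]$ into intervals, called *pieces*, and a set $A$ of *live* positions that is a union of pieces. The root has one piece and $A=[n]$. A node with $|A|<k$ is a leaf. At any other node we choose intervals $B_1,\dots,B_k$ partitioning $[n]$, in one of two ways.

* *Merging.* If $|P|\ge2k$, make each $B_j$ a union of at least two pieces.
* *Shrinking.* Otherwise, give each $B_j$ at least $\lfloor|A|/k\rfloor$ live positions.

The $j$th child has live set $A\setminus B_j$. Its pieces are $B_j$ and the nonempty sets $I\cap B_i$ with $I\in P$ and $i\ne j$.

Shrinking adds at most $k-1$ pieces, and merging removes at least one. So every node has at most $3k-2$ pieces, and at most $k-1$ merging steps occur in a row. Shrinking multiplies $|A|$ by at most $1-1/(2k)$, and merging does not increase it. The height of the tree is therefore at most $H=k\lceil2k\ln n\rceil$, and the tree has polynomially many nodes.

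Choose $c$ so that $(33k)^H\le n^c$ for all $n\ge2$. Let $1/\gamma$ be the least even integer that is at least $n^c/\epsilon$. We attach to each node $\nu$ a function $h_\nu$ on all of $X$. At a leaf, $h_\nu$ is $\tilde f$ rounded to the nearest multiple of $\gamma$. At an internal node, $h_\nu$ is the output of `GLUE` on the functions of its children, using the node's blocks and fresh randomness. The hypothesis $h$ is the function at the root.

By Lemma 4 and induction, a node of height $t$ satisfies
$$\mathbf E\|h_\nu-f\|_1\le(33k)^t\big(\gamma+\|\tilde f-f\|_1\big).$$
This proves the error bound.

It remains to turn $h$ into a small circuit. Make all random choices in advance, storing each $w_t$ as an index. Let $m$ be the total number of samples, which is polynomial. Given an input $x$, say that a string $y$ *fits* a node if

* on each live piece, $y$ agrees with $x$ or with some sample, and
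* on each other piece, $y$ agrees with some sample.

At most $(m+1)^{3k}$ strings fit a node, and $x$ fits the root.

Suppose that $y$ fits $\nu$, and form $\Gamma_j(y)$ from the blocks and samples of $\nu$. Every string in $\Gamma_j(y)$ fits the $j$th child. Indeed, on $B_j$ it is copied from one sample. Every other piece of the child lies within one block and within one piece of $\nu$, whose live status it inherits. On that piece the string is copied from $y$ or from one sample.

By Lemma 4, we can therefore work up the tree and tabulate each $h_\nu$ on the strings that fit $\nu$. This takes polynomial time, given the values of $\tilde f$ on strings that fit leaves.

A leaf has fewer than $k$ live positions. So as $x$ ranges over all of $X$, at most $m^{3k}b^{k-1}$ strings ever fit a given leaf. `SPLICE` queries all of them and stores the answers. The evaluation procedure, with these answers and the random choices built in, is the required circuit. (If the root is a leaf, simply query all of $X$.) □

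## 4 A Goldreich–Levin algorithm of every order

Theorem 5 needs a target that is very close to splittable, and we wish to handle arbitrary targets. The group structure bridges this gap. For $r:G\to[-1,1]$, the *dual function* of Green and Tao [17] is
$$\mathcal Dr(x)=\mathbf E_{a_1,\dots,a_k}\prod_{\emptyset\ne S\subseteq[k]}r\Big(x+\sum_{i\in S}a_i\Big).$$
The next fact is a familiar change of variables. What matters here is that it holds for *every* way of writing $x$ as a sum, so that one function serves all partitions at once.

**Fact 6** *For every $r:G\to[-1,1]$, we have $\langle r,\mathcal Dr\rangle=\|r\|_{U^k}^{2^k}$ and $\|\mathcal Dr\|_{(k)}\le1$.*

**Proof:** The first statement is the definition of the Gowers norm. For the second, fix $x_1,\dots,x_k$ and substitute $a_i=z_i-x_i$:
$$\mathcal Dr(x_1+\cdots+x_k)=\mathbf E_z\prod_{\emptyset\ne S\subseteq[k]}r\Big(\sum_{i\notin S}x_i+\sum_{i\in S}z_i\Big).$$
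For fixed $z$, the factor indexed by $S$ ignores $x_{\min S}$. So the right side is an average of $k$-cylinder products. □

### 4.1 Finding a weak approximator

We now learn the dual function from the binary digits of its argument. We state the result in a form that has a second use in Section 5.

**Lemma 7** *Let $\phi:G\to[-1,1]$ satisfy $\|\phi\|_{(k)}\le1$. Suppose that $\phi(x)=\mathbf E_a\psi(x,a)$, where $a$ can be sampled efficiently and $\psi$ is a $[-1,1]$-valued oracle. There is an algorithm* `WEAK` *that outputs a circuit $v:G\to[-1,1]$ such that $\|v-\phi\|_1\le\tau$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(\log|G|,1/\tau,1/\delta)$.*

**Proof:** Let $n_i=\lceil\log_2(2dN_i)\rceil$ and $n=\sum_in_i$. Read $y\in\{0,1\}^n$ as a list of $d$ integers, the $i$th having $n_i$ bits. Let $\pi(y)\in G$ be obtained by reducing the $i$th integer modulo $N_i$.

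Under any partition of the bits into $k$ blocks, $\pi(y)$ is a sum of $k$ group elements, each determined by one block. Thus $\phi\circ\pi$ is 1-splittable.

Draw $a^{(1)},\dots,a^{(m)}$, and let $\tilde\phi(x)$ be the average of the $\psi(x,a^{(t)})$. For every $x$ we have $\mathbf E|\tilde\phi(x)-\phi(x)|\le m^{-1/2}$. Take $m=\lceil4n^c/(\tau\delta)\rceil^2$. Run `SPLICE` on the uniform cube with oracle $\tilde\phi\circ\pi$ and accuracy $\tau\delta/4$. Its output satisfies
$$\mathbf E\|h-\phi\circ\pi\|_1\le\tau\delta/2.$$

Next choose independent uniform integers $0\le t_i<\lfloor2^{n_i}/N_i\rfloor$. For $x\in G$ with coordinates $0\le x_i<N_i$, set
$$v(x)=h(x_1+N_1t_1,\dots,x_d+N_dt_d).$$
The argument of $h$ is a preimage of $x$ under $\pi$. When $x$ and the $t_i$ are random, it is uniform on a subset of the cube of density at least $(1-1/(2d))^d\ge1/2$. Hence $\mathbf E\|v-\phi\|_1\le\tau\delta$. Markov's inequality completes the proof. □

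By Fact 6, the lemma applies to $\phi=\mathcal Dr$. Each evaluation of $\psi$ takes $2^k-1$ queries to $r$.

### 4.2 Main result

We add weak approximators to the hypothesis until the residual has small norm. The loop, shown in Figure 2, is the clipped iteration of Trevisan, Tulsiani and Vadhan [27].

---

**Invocation:** $h\leftarrow\mathtt{SIEVE}(MEM(f),\epsilon,\delta)$

1. $\tau\leftarrow1/\lceil5(2/\epsilon)^{2^k}\rceil$; $\ h\leftarrow0$
2. **repeat** at most $2/\tau^2$ times
3. $\quad r\equiv(f-h)/2$
4. $\quad v\leftarrow$ the output of `WEAK` for $\mathcal Dr$ with accuracy $\tau$
5. $\quad$estimate $\langle r,v\rangle$ to within $\tau$ by sampling
6. $\quad$**if** the estimate is below $3\tau$ **then return** $h$
7. $\quad h\leftarrow h+\tau v$, clipped to $[-1,1]$

Figure 2: The algorithm `SIEVE`. Each execution of line 4 or 5 is allowed failure probability $\delta\tau^2/6$.

---

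**Theorem 8** *For every finite abelian group $G$ and every $f:G\to[-1,1]$,* `SIEVE` *outputs, with probability at least $1-\delta$, a circuit $h:G\to[-1,1]$ such that*
$$\|f-h\|_{U^k}\le\epsilon.$$
*It runs in time polynomial in $\log|G|$, $1/\epsilon$ and $1/\delta$.*

**Proof:** With probability at least $1-\delta$, no execution of line 4 or 5 fails. Assume this.

If the algorithm returns, then by Fact 6,
$$\|r\|_{U^k}^{2^k}=\langle r,\mathcal Dr\rangle\le\langle r,v\rangle+\tau\le5\tau\le(\epsilon/2)^{2^k}.$$
So $\|f-h\|_{U^k}\le\epsilon$.

If it reaches line 7, then $\langle r,v\rangle\ge2\tau$, that is, $\langle f-h,v\rangle\ge4\tau$. Therefore
$$\|f-h-\tau v\|_2^2\le\|f-h\|_2^2-7\tau^2.$$
Clipping cannot increase the distance to $f$. The squared distance starts at no more than 1, so the algorithm returns within the allotted rounds.

Each $v$ is a self-contained circuit. It stores the answers to its queries and makes no reference to $f$ or to earlier hypotheses. The size of $h$ therefore grows additively, and every round takes polynomial time. □

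A single call to `WEAK` gives an inverse theorem in which circuits are the structured objects.

**Corollary 9** *If $f:G\to[-1,1]$ and $\|f\|_{U^k}\ge\epsilon$, then some circuit $v:G\to[-1,1]$ of size $\mathrm{poly}(\log|G|,1/\epsilon)$ satisfies $\langle f,v\rangle\ge\epsilon^{2^k}/2$. Such a circuit can be found in polynomial time with probability $2/3$.*

**Proof:** Apply Lemma 7 to $\mathcal Df$ with $\tau=\epsilon^{2^k}/2$, and use Fact 6. □

### 4.3 Comparison with previous algorithms

For $k=2$, Theorem 8 follows by combining the loop of Figure 2 with a search for large Fourier coefficients [13, 25, 1]. The quadratic and cubic algorithms [28, 3, 4, 24] replace characters by polynomial phases. Their output is more informative than ours, but they are tied to particular orders and groups.

Approximating $f$ by means of dual functions is a standard device [17]. Those approximators, like the spectral ones of Candela, González-Sánchez and Szegedy [7], are defined from the table of $f$. The theorem of [27] gives a small circuit if the test functions have small circuits. Lemma 7 supplies such circuits for dual functions.

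Karchmer [23] used Lemma 1 to learn multiparty protocols, even agnostically, in time roughly $2^{n-n/k}$. Gheorghiu [12] learns DNF agnostically on a Cartesian grid of samples, using the predictions for one block as labels for the next. That grid grows exponentially with the number of blocks. In Theorem 5, the merging steps keep the number of pieces bounded at every depth.

## 5 Learning representation classes

### 5.1 Thresholds of every order

We can now answer the question of the introduction. No further boosting is needed: a bounded function that matches $f$ against a margin certificate must be close to $f$. Feldman [10] used this observation for parities.

**Theorem 10** *On every finite abelian group $G$, the Boolean functions with $s_k(f)\le s$ are learnable with respect to the uniform distribution, using membership queries, in time polynomial in $\log|G|$, $s$, $1/\epsilon$ and $1/\delta$.*

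**Proof:** Run `SIEVE` with accuracy $\epsilon/s$ and output $\mathrm{sign}(h)$. Let $F$ have weight at most $s$ and satisfy $f^+F\ge1$. Since $|h|\le1$, we have $f-h=f\,|f-h|$. By Corollary 2,
$$\mathbf{Pr}[\mathrm{sign}(h)\ne f]\le\mathbf E|f-h|\le\langle(f-h)^+,F\rangle\le s\|f-h\|_{U^k}\le\epsilon.\qquad\square$$

For $k=2$ and $G=\mathbf Z_2^n$, this is the learnability of TOP [20, Theorem 12]. The lift of a parity is a cylinder product, so a vote of $t$ parities has $s_2(f)\le2t+1$.

Conversely, let $F$ have weight $s$ with $f^+F\ge1$, and put $P(x)=\mathbf E[F\mid x_1+x_2=x]$. Then $fP\ge1$. Also, $P$ is a combination of convolutions of bounded functions, so the magnitudes of its Fourier coefficients sum to at most $s$. Sampling $O(ns^2)$ parities according to these coefficients gives a TOP for $f$.

### 5.2 Some specialized classes

Write $e(t)=e^{2\pi\sqrt{-1}\,t}$. Call $c_1\cdots c_k$ a *complex cylinder product* if each $c_i$ is complex, has modulus at most 1 and ignores $x_i$. Splitting each factor into real and imaginary parts shows that its real part has weight at most $2^k$. The next fact is a form of an observation of Håstad and Goldmann [19].

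**Fact 11** *Suppose that $\phi:\mathbf Z_N^n\to\mathbf R$ equals $\sum_p\alpha_p\,e(p(x)/N)$, where the $p$ are integer polynomials of degree less than $k$. Then $\|\phi\|_{(k)}\le2^k\sum_p|\alpha_p|$.*

**Proof:** Each monomial of $p(x_1+\cdots+x_k)$ omits one of the $k$ vectors $x_i$. So the lift of $e(p/N)$ is a complex cylinder product. □

Call a subset of $\mathbf Z_N^n$ a *cell* if it is defined by any number of congruences $p(x)\equiv0\pmod N$, together with a constant number of conditions "$p(x)\bmod N$ lies in a given interval." All the polynomials must have degree less than $k$.

**Corollary 12** *Unions and majority votes of $s$ cells are learnable with respect to the uniform distribution on $\mathbf Z_N^n$, using membership queries, in time $\mathrm{poly}(n,\log N,s,1/\epsilon,1/\delta)$.*

**Proof:** The indicator of $p_1\equiv\cdots\equiv p_m\equiv0$ is the average of $e(\sum_ia_ip_i/N)$ over $a\in\mathbf Z_N^m$. The magnitudes of the Fourier coefficients of an interval in $\mathbf Z_N$ sum to $O(\log N)$ [20, Lemma 23]. Multiplying these expansions and applying Fact 11 bounds the order-$k$ norm of a cell's indicator by $\mathrm{poly}(\log N)$.

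Let $\sigma(x)$ count the cells that contain $x$. If $f$ is true exactly when $\sigma\ge t$, then $f\cdot(2\sigma-2t+1)\ge1$. Now apply Theorem 10. □

For $N=2$, this covers majority votes of polynomials of any fixed degree. In particular, it covers the functions of Bruck and of Bruck and Smolensky.

Functions of small order-$k$ norm need not come from polynomials on $G$. Let $\bar y\in\{0,\dots,N-1\}$ denote the residue of $y$, and consider
$$\phi(x)=\cos\big(2\pi\beta\cdot\overline{ax}\cdot\overline{bx}\big)$$
on $\mathbf Z_N$, for any real $\beta$. Functions of this kind are the reason that polynomial phases do not suffice in inverse theorems on $\mathbf Z_N$ [18].

We claim that $\|\phi\|_{(3)}=O(\log^2N)$. If $x=x_1+x_2+x_3$, then $\overline{ax}=\sum_i\overline{ax_i}-N\kappa$ for a carry $\kappa\in\{0,1,2\}$. Each value of the carry is an interval condition on $\sum_i\overline{ax_i}$ in $\mathbf Z_{3N}$, which expands into characters at cost $O(\log N)$. The same holds for $b$. Once both carries are fixed, every term of the phase involves at most two of the $x_i$. The claim follows.

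The method also compresses counting functions of completely arbitrary sets.

**Corollary 13** *Let $A\subseteq G$ be given by a membership oracle, and let*
$$\phi(x)=\mathbf{Pr}_y[\,y,\ y+x,\ \dots,\ y+(k-1)x\in A\,].$$
*With probability at least $1-\delta$, a circuit $v$ with $\|v-\phi\|_1\le\epsilon$ can be found in time $\mathrm{poly}(\log|G|,1/\epsilon,1/\delta)$.*

**Proof:** Put $x=\sum_jx_j$ and replace $y$ by $y-\sum_j(j-1)x_j$. The $i$th point of the progression becomes $y+\sum_j(i-j)x_j$, which ignores $x_i$. So $\|\phi\|_{(k)}\le1$, and Lemma 7 applies. □

### 5.3 Protocols that split the coordinates

In the usual number-on-the-forehead model, the players receive blocks of the input rather than summands. Theorem 5 applies directly to bounded-error protocols in this model.

**Corollary 14** *Let $f$ be Boolean on $\Sigma^n$. Suppose that under every partition into $k$ intervals, $f$ has a public-coin number-on-the-forehead protocol with $t$ bits and error at most $1/3$. Then $f$ is learnable with respect to any product distribution, from samples and membership queries, in time $\mathrm{poly}(n,|\Sigma|,2^t,1/\epsilon,1/\delta)$.*

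**Proof:** Let $F$ be $3/2$ times the expected output of the protocol. Then $F$ has weight at most $2^{t+1}$, and $|F-f|\le1/2$. Run `SPLICE` in the Boolean case with $\tilde f=f$ and accuracy $\epsilon\delta$. Then apply Markov's inequality. □

For example, consider a deterministic automaton with $s$ states and $k-1$ one-way heads. At any moment some block contains no head. The player who cannot see that block simulates the automaton until a head enters a new block or the outcome is decided. He then announces the configuration. This happens $O(k^2)$ times, so $t=O(\log(sn))$. Thus one-way automata with any fixed number of heads are learnable in polynomial time with respect to product distributions.

## 6 Learning despite noise

Theorem 8 assumes nothing about its target, so it adapts easily to corrupted labels. We first allow the labels to be arbitrary. The additional step in the proof comes from agnostic boosting [22, 9].

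**Theorem 15** *Let $s\ge1$. Given $MEM(f)$ for any Boolean $f$ on $G$, one can find, with probability at least $1-\delta$, a Boolean circuit $h'$ such that*
$$\mathbf{Pr}[h'\ne f]\le\mathbf{Pr}[g\ne f]+\epsilon$$
*for every Boolean $g$ with $\|g\|_{(k)}\le s$. The time is $\mathrm{poly}(\log|G|,s,1/\epsilon,1/\delta)$.*

**Proof:** Run `SIEVE` with accuracy $\epsilon/s$. In each round, also test the candidate $v=-\mathrm{sign}(h)$. Update with either candidate whose estimate is at least $3\tau$, and stop when neither qualifies. The proof of Theorem 8 is unchanged, and at termination we also have $\langle f-h,\mathrm{sign}(h)\rangle\ge-8\tau$. By Corollary 2,
$$\langle f,\mathrm{sign}(h)\rangle\ge\mathbf E|h|-8\tau\ge\langle h,g\rangle-8\tau\ge\langle f,g\rangle-\epsilon-8\tau.$$
Since $8\tau\le\epsilon$, the circuit $h'=\mathrm{sign}(h)$ has the required error. □

Under *persistent classification noise* of rate $\eta<1/2$, each label is flipped independently with probability $\eta$, once and for all. The learner queries the resulting function $f^\eta$. Jackson, Shamir and Shwartzman [21] showed that DNF remains learnable in this model. The same holds at every order.

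**Theorem 16** *Let $\rho=1-2\eta$ be known. The Boolean functions with $s_k(f)\le s$ are learnable from $MEM(f^\eta)$ in time $\mathrm{poly}(\log|G|,s,1/\rho,1/\epsilon,1/\delta)$, except on an event of probability $\mathrm{poly}(s/(\rho\epsilon))/|G|$ over the noise.*

**Proof:** Run `SIEVE` on $f^\eta$ with accuracy $\epsilon'=\rho\epsilon/(2s)$, but clip to $[-\rho,\rho]$ in line 7.

The values of $\xi=f^\eta-\rho f$ are independent, have mean zero and are bounded by 2. In the product defining $\|\xi\|_{U^k}^{2^k}$, the factor $\xi(x)$ is independent of the others unless $\sum_{i\in S}a_i=0$ for some nonempty $S$. Hence
$$\mathbf E\|\xi\|_{U^k}^{2^k}\le2^{2^k+k}/|G|.$$
By Markov's inequality, $\|\xi\|_{U^k}\le\tau$ outside an event of the stated probability. Assume this, and assume that lines 4 and 5 never fail.

By Corollary 2 and Fact 6, every $v$ satisfies
$$|\langle\xi,v\rangle|\le|\langle\xi,\mathcal Dr\rangle|+2\tau\le3\tau.$$
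At each update we therefore have $\langle\rho f-h,v\rangle\ge4\tau-3\tau=\tau$. So $\|\rho f-h\|_2^2$ falls by at least $\tau^2$, and the algorithm returns within the allotted rounds.

When it returns, $\|\rho f-h\|_{U^k}\le\epsilon'+\tau\le2\epsilon'$. Since $|h|\le\rho$, the argument of Theorem 10 gives
$$\rho\,\mathbf{Pr}[\mathrm{sign}(h)\ne f]\le\mathbf E|\rho f-h|\le2s\epsilon'=\rho\epsilon.\qquad\square$$

## 7 Further Work

Corollary 9 finds a small circuit where an algebraic inverse theorem would find a polynomial phase or a nilsequence. Can such an object be extracted from the circuit with only polynomial loss?

Theorem 10 needs only an inverse-polynomial advantage, while Corollary 14 needs bounded error. The reason is that translation invariance makes one dual function splittable under all partitions. We do not know a substitute when the players hold blocks of coordinates. Does inverse-polynomial discrepancy suffice for polynomial-time learning in that model as well?

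Our running time is polynomial in the total weight of a threshold, as is that of the Harmonic Sieve. Can a threshold of few parities with unrestricted weights be learned efficiently? Finally, the exponent in Theorem 8 is $2^{O(k^2)}$, and it would be useful to know how far it can be reduced.
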